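# A Short Proof of the Bounds for Asymptotically Optimal Wavelet Thresholding under Symmetric Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hard and soft thresholding of the wavelet coefficients of a signal from a Hölder ball is considered, with symmetric noise and a loss equal to the average probability of error. The Kudryavtsev–Shestakov bounds for the loss and the threshold are deduced from a count of the large coefficients, and the exact order of the minimal loss is obtained. All the bounds hold, under the original assumptions on the noise, for thresholds that balance the noise term against the minimal loss. For thresholds required only to minimize the order of the loss, all of them hold except the upper bound on the threshold, which is shown to be false in that reading.

Thresholding removes noise from a signal by discarding its small empirical wavelet coefficients. For quadratic loss, the choice of the threshold has been studied under both Gaussian and non-Gaussian noise (see, e.g., [1, 2]). A criterion based on the probability of error was proposed in [3]. Kudryavtsev and Shestakov applied it to thresholding under Gaussian noise [4] and then under general symmetric noise [5]; related later work is in [6, 7]. This paper gives a short proof of Theorems 1 and 2 of [5]. The original proof, the only one known to us, divides the scales into three zones with moving boundaries and balances the resulting sums twice. We observe instead that discarding *all* coefficients already attains the minimal order of the loss. This order can therefore be found before any threshold is chosen, and the bounds on the threshold then follow from the monotonicity of the noise tail. Counting coefficients above a given level is a standard device (see [8]), as is comparison with the risk at the zero signal (see [1]). The elementary estimates for a single coefficient have counterparts in [5] and are proved again here.

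## 1. THE MODEL AND THE NUMBER OF LARGE COEFFICIENTS

Let $\mathrm{Lip}(\gamma)$, $\gamma>0$, be a ball of fixed radius about zero in the Hölder space of exponent $\gamma$ on an interval, which we take to be $[0,1]$. A signal $f\in\mathrm{Lip}(\gamma)$ is sampled at the points $0,1/N,\dots,(N-1)/N$, where $N=2^J$. An orthogonal wavelet transform turns the samples into a scaling coefficient $\mu_0$ and wavelet coefficients $\mu_{j,k}$, $0\le j<J$, $0\le k<2^j$. We number the latter by $i=2^j+k$ and put

$$p=\frac1{\gamma+1/2},\qquad n=N^{\frac1{2\gamma+1}},\qquad a_J=\frac nN=2^{-\frac{2\gamma J}{2\gamma+1}}.$$

As in [5], the model includes the classical bound $|\mu_{j,k}|\le \mathrm{const}\cdot2^{J/2-j(\gamma+1/2)}$ for smooth, rapidly decreasing wavelets with sufficiently many vanishing moments [9]. In our notation, it reads

$$|\mu_i|\le A\,(n/i)^{1/p},\qquad 1\le i<N, \tag{1}$$

with one constant $A$ for the whole ball. We use no properties of the transform other than (1) and orthogonality.

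Let $\nu(f,u)$ be the number of indices $i\ge1$ with $|\mu_i|>u$. It is immediate from (1) that

$$\nu(f,u)\le A^p\,nu^{-p},\qquad u>0. \tag{2}$$

This count is sharp: there is a $c_0>0$ such that, for each $u>0$ and all $J\ge J_0(u)$,

$$\nu(f,u)\ge c_0\,nu^{-p}\quad\text{for some } f\in\mathrm{Lip}(\gamma). \tag{3}$$

In [5], a stronger sharpness property is quoted from [9] without proof. For completeness, we verify (3) at the end of this section.

The observations are $Y_i=\mu_i+W_i$. The noise variables are independent and symmetric, with tail $H(x)=\mathrm P(W_i>x)$. As in [5], $0<H<1$, the function $H$ is differentiable, and the density $h=-H'$ has no discontinuities of the second kind (so it is locally bounded). The estimate of $\mu_i$ is $\hat Y_i=Y_i\mathbf 1(|Y_i|>T)$ under hard thresholding and $\hat Y_i=\mathrm{sgn}(Y_i)(|Y_i|-T)_+$ under soft thresholding. Fix $\varepsilon>0$ and call the event $|\hat Y_i-\mu_i|>\varepsilon$ an *error*. The loss and its minimal value are

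$$R_J(T)=\sup_{f\in\mathrm{Lip}(\gamma)}\frac1N\sum_{i=1}^{N-1}\mathrm P\bigl(|\hat Y_i-\mu_i|>\varepsilon\bigr),\qquad R_J^*=\inf_{T\ge0}R_J(T).$$

Thresholds depend on $J$. The symbol $\asymp$ means that a ratio stays between two positive constants for large $J$.

The term "asymptotically optimal threshold" is used in [5] in two ways, and we treat both. The derivation there locates the threshold by equating the order of the noise term, which is $H(T)$ for hard and $H(T+\varepsilon)$ for soft thresholding, to the estimated order of the loss. We call $T$ *balanced* if its noise term is $\asymp R_J^*$. The statements there also speak of minimizing the order of the loss, and we call $T$ *order-minimizing* if $R_J(T)\asymp R_J^*$. Section 4 shows that the distinction is necessary.

*Verification of* (3). Put $q=nu^{-p}$. Then $N=u^2q^{2\gamma+1}$, and (1) becomes $\mu_i^2\le A^2u^2(q/i)^{2\gamma+1}$. Hence

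$$\sum_{i\ge1}\min(\mu_i^2,u^2)\le Bu^2q,\qquad B=\int_0^\infty\min(A^2x^{-2\gamma-1},1)\,dx. \tag{4}$$

Fix $b>0$ so small that, for every integer $L\ge1$, the $2L$ functions $bL^{-\gamma}\sin 2\pi lx$, $1\le l\le 2L$, lie in $\mathrm{Lip}(\gamma)$. Define $\delta$ by $b^2\delta^{-2\gamma}=8B$ and take $L=\lfloor\delta q\rfloor$, so that $\delta q/2\le L<N/4$ for large $J$. The sample vectors of these functions are orthogonal, each with squared length $E=b^2L^{-2\gamma}N/2\ge4Bu^2q$. By Bessel's inequality, for each $i$ their values of $\mu_i^2$ sum to at most $E$. So one of them has $\sum_{0\le i<L}\mu_i^2\le E/2$. For this function,

$$2Bu^2q\le\sum_{i\ge L}\mu_i^2\le Bu^2q+\nu(f,u)\,A^2u^2(2/\delta)^{2\gamma+1},$$

which gives (3).

## 2. HARD THRESHOLDING

Let $0<u\le\varepsilon$. If $|\mu_i|\le u$ and $|W_i|\le T-u$, then $\hat Y_i=0$ and there is no error. Thus, apart from the coefficients counted in (2), every coefficient has error probability at most $2H(T-u)$.

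If $\mu_i>\varepsilon$ and $W_i<-\varepsilon$, then $\hat Y_i\le\max(0,Y_i)<\mu_i-\varepsilon$. By symmetry, every coefficient with $|\mu_i|>\varepsilon$ has error probability at least $H(\varepsilon)$, and by (3) some signal has at least $c_0n\varepsilon^{-p}$ such coefficients. For $f=0$, every error probability equals $2H(\max(T,\varepsilon))\ge 2H(\varepsilon)H(T)$.

Consequently, there is a $c>0$ such that, for large $J$, all $T\ge0$, and all $0<u\le\varepsilon$,

$$c\,\bigl(a_J+H(T)\bigr)\le R_J(T)\le A^pa_Ju^{-p}+2H(T-u). \tag{5}$$

Taking $u=\varepsilon$ and letting $T\to\infty$, we obtain $R_J^*\asymp a_J$. So $T$ is balanced exactly when $H(T)\asymp a_J$. Such thresholds exist by the continuity of $H$, and for each of them (5) shows that $T+\varepsilon$ is order-minimizing.

We now recall the quantities in which the result of [5] is expressed. Let $g_1(J)\to\infty$ and $d(J)\to0$ be positive functions, which may vary as slowly as desired. For a constant $C>0$, put

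$$g_2(J,t)=\min\Bigl\{d(J),\ \inf_{|x-t|\le d(J)}\frac{CH(x)}{h(x)}\Bigr\}>0,$$

where the ratio is $+\infty$ if $h(x)=0$. Let $T_m^{(h)}$ and $T_M^{(h)}$ be any thresholds with

$$H(T_m^{(h)})\asymp a_J\,g_2(J,T_m^{(h)})^{-p},\qquad H(T_M^{(h)})\asymp a_J\,g_1(J)^{-p}. \tag{6}$$

Then $H(T_m^{(h)})/a_J\to\infty$ and $H(T_M^{(h)})/a_J\to0$. Since $H$ is nonincreasing, a balanced threshold eventually lies between $T_m^{(h)}$ and $T_M^{(h)}$. An order-minimizing threshold has $H(T)=O(a_J)$ by (5), so it too eventually exceeds $T_m^{(h)}$.

Finally, take $u=g_2(J,t)$, which is at most $\varepsilon$ for large $J$. On $[t-u,t]$ we have $|(\ln H)'|\le C/u$, whence $H(t-u)\le e^CH(t)$. By (5),

$$R_J(T)\le A^pa_J\,g_2(J,t)^{-p}+2e^CH(t)\qquad\text{for all }T\ge t. \tag{7}$$

For $t=T_m^{(h)}$, the two terms have the same order by (6). We have proved the following theorem.

**Theorem 1.** *In the model of Section 1, hard thresholding has minimal loss $R_J^*\asymp2^{-2\gamma J/(2\gamma+1)}$. Let $T_m^{(h)}$ and $T_M^{(h)}$ satisfy* (6). *Every balanced threshold satisfies*

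$$T_m^{(h)}<T<T_M^{(h)}$$

*for large $J$, and every order-minimizing threshold satisfies the left inequality. For thresholds of either kind, and indeed for all $T\ge T_m^{(h)}$,*

$$C_m^{(h)}\,2^{-\frac{2\gamma J}{2\gamma+1}}\le R_J(T)\le C_M^{(h)}\,2^{-\frac{2\gamma J}{2\gamma+1}}\,g_2(J,T_m^{(h)})^{-\frac1{\gamma+1/2}}$$

*for large $J$, with positive constants $C_m^{(h)}$ and $C_M^{(h)}$. If $T$ is balanced, then $T+\varepsilon$ is order-minimizing.*

The lower bound for the loss in [5] carries an extra factor $g_1(J)^{-p}\to0$, so it follows from ours. The notation of [5] leaves open the threshold at which $g_2$ is evaluated, but this does not matter. For a balanced or order-minimizing $T$, inequality (7) with $t=T$ gives the same upper bound with $g_2(J,T)$.

## 3. SOFT THRESHOLDING

Let $|\mu_i|\le\varepsilon$. Since $\mu_i+\varepsilon\ge0$, the inequality $\hat Y_i>\mu_i+\varepsilon$ is equivalent to $Y_i-T>\mu_i+\varepsilon$, that is, to $W_i>T+\varepsilon$. By symmetry, the error probability is exactly $2H(T+\varepsilon)$. This applies, in particular, to all coefficients of $f=0$.

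If $|\mu_i|>\varepsilon$, the error probability lies between $H(\varepsilon)$ and 1 as before, because $\hat Y_i$ is again between 0 and $Y_i$. Hence (2) and (3) give, uniformly in $T\ge0$,

$$R_J(T)\asymp a_J+H(T+\varepsilon). \tag{8}$$

Following [5], take positive functions $g_1(J)\to\infty$ and $g_2(J)\to0$ and thresholds with

$$H(T_m^{(s)}+\varepsilon)\asymp a_J\,g_2(J)^{-p},\qquad H(T_M^{(s)}+\varepsilon)\asymp a_J\,g_1(J)^{-p}. \tag{9}$$

After division by $a_J$, these two tails tend to $\infty$ and to 0, respectively. Together with (8) and the monotonicity of $H$, this proves the second theorem.

**Theorem 2.** *In the model of Section 1, soft thresholding has minimal loss $R_J^*\asymp2^{-2\gamma J/(2\gamma+1)}$. Let $T_m^{(s)}$ and $T_M^{(s)}$ satisfy* (9). *Every balanced threshold is order-minimizing and satisfies*

$$T_m^{(s)}<T<T_M^{(s)}$$

*for large $J$, and every order-minimizing threshold satisfies the left inequality. For large $J$ and all $T\ge T_m^{(s)}$,*

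$$C_m^{(s)}\,2^{-\frac{2\gamma J}{2\gamma+1}}\le R_J(T)\le C_M^{(s)}\,2^{-\frac{2\gamma J}{2\gamma+1}}\,g_2(J)^{-\frac1{\gamma+1/2}},$$

*with positive constants $C_m^{(s)}$ and $C_M^{(s)}$.*

## 4. EXAMPLES

Theorems 1 and 2 contain every inequality of the corresponding theorems of [5] for balanced thresholds. For order-minimizing thresholds, they contain every inequality except $T\le T_M$. The following examples, which the proofs above do not use, show that this exception cannot be removed.

*Large thresholds.* By (5) and (8), every $T\ge T_M+\varepsilon$ is order-minimizing, for either rule and any admissible noise. So $T\le T_M$ never holds for all order-minimizing thresholds, and one can only ask whether it holds for some of them. For soft thresholding it does, by Theorem 2. For hard thresholding, the answer depends on the noise.

*Regular tails.* Suppose that $H(x)\asymp G(x)$ as $x\to\infty$, where $G'$ is Lipschitz continuous on a half-line $[x_0,\infty)$. Let $T$ be a balanced hard threshold, so that $T\to\infty$. For $|\mu_i|\le\varepsilon$, an error requires $|Y_i|>T$. By Taylor's formula for $G$, in which the linear terms cancel, this event has probability

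$$H(T-\mu_i)+H(T+\mu_i)=O\bigl(H(T)+\mu_i^2\bigr).$$

This is an analogue of the quadratic risk bounds in [1]. Summing by means of (2) and (4) with $u=\varepsilon$, we get $R_J(T)=O(a_J)$. Thus every balanced threshold is itself order-minimizing.

This case covers all Lipschitz densities and all the examples of [5], where $G(x)=x^\alpha e^{-\theta x^\beta}$ with $\beta>0$. For the latter, the relation $H(T)\asymp a_J$ gives

$$T\sim\Bigl(\frac{\gamma\ln2^J}{\theta(\gamma+1/2)}\Bigr)^{1/\beta}\quad(\theta>0),\qquad T\asymp2^{\frac{\gamma J}{|\alpha|(\gamma+1/2)}}\quad(\theta=0,\ \alpha<0).$$

*Tails with steep drops.* Given $g_1$, we construct a smooth noise distribution for which no order-minimizing hard threshold satisfies $T\le T_M^{(h)}$ for all large $J$. Put $H(0)=1/2$ and $H(1)=1/4$. Once $H(k)$ is defined for an integer $k\ge1$, set $w_k=(H(k)/k)^{1/p}<1$. Choose $J_k\ge k$ so large that (3) holds with $u=w_k$, and then choose values

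$$0<H(k+1)<H(k+w_k)<\min\bigl\{H(k),\ a_{J_k}\,g_1(J_k)^{-p}/k\bigr\}.$$

Join these values by a smooth decreasing function that is affine near zero, and extend it by $H(-x)=1-H(x)$. This noise meets the assumptions of Section 1.

For $J=J_k$ with $k$ large, (6) forces $T_M^{(h)}<k+w_k$. If $T\le T_M^{(h)}$, $\mu_i>w_k$, and $W_i>k>\varepsilon$, then $Y_i$ is retained and an error occurs. By symmetry and (3),

$$R_J(T)\ge c_0\,a_Jw_k^{-p}H(k)=c_0\,k\,a_J\qquad\text{for all }T\le T_M^{(h)}.$$

Hence such thresholds are not order-minimizing. In particular, the shift in the last assertion of Theorem 1 cannot be omitted for general noise.
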